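# Sorting from a Sum: An Elementary Proof of the Representation Theorem for Heterogeneous Deep Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, explicit proof of the representation theorem for heterogeneous deep sets of Shi, Hönig, Shi, Yue, and Chung. The theorem says that a continuous function of several unordered groups of scalars is a continuous function of one sum of encoded inputs. The standard proof needs the Newton–Girard identities, an argument that an inverse map is continuous, and an extension theorem. Ours needs none of these. We encode each input by shifted logarithms and read the smallest input off the sum with a single formula, which is continuous on the whole latent space. Subtracting the encoding of that input and repeating sorts the group. The latent dimension is the same as in the original statement.

## I. Introduction

Many learned models take several unordered collections as input. For example, the aerodynamic force on a drone depends on the small and large drones near it. Relabeling the small drones leaves the force unchanged, but exchanging a small drone with a large one need not. Shi et al. [1] model such functions by *heterogeneous deep sets*: each input passes through an encoder determined by its type, the encodings are added, and an outer function is applied to the sum. Their main theoretical result [1, Theorem 4] is that, for scalar inputs, every continuous function with this symmetry has this form.

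The difficulty lies in the outer function. One must show that the sum determines the inputs up to order, that it does so continuously, and that the outer function can also be defined continuously at points that are not sums of encodings. The standard proof uses a separate theorem for each task.

In this paper, one formula does all three. First, a sum of shifted logarithms records values of the polynomial $P(t)=\prod_{m=1}^M(x_m-t)$, so interpolation recovers $P$. Second, for inputs in $[0,1]$,

$$
\min_m x_m=\min_{0\le t\le 1}\left(t+|P(t)|^{1/M}\right).
$$

The right-hand side does not mention roots. It makes sense for every polynomial and changes little when the polynomial changes little.

## II. Related Work

The case of one group is due to Zaheer et al. [2]. They encode by power sums, pass to the coefficients of $P$ by the Newton–Girard identities, and use the continuous dependence of roots on coefficients. Wagstaff et al. [3] remove one redundant coordinate and show that the resulting dimension is optimal. Shi et al. [1] apply the homeomorphism of [2] to each group in its own block of coordinates. Their construction defines the outer function on the set of attainable sums, so an extension step is needed to reach the Euclidean domain in their statement.

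Later work replaces the continuity of roots by compactness. Chen, Chen, and Lu [4] do this for vector inputs using a quotient space. Dym and Gortler [5, Proposition 1.3] show that, on a compact set, a continuous invariant function factors through any continuous invariant map into Euclidean space that separates orbits, with a globally defined continuous outer function. Amir et al. [6] obtain separating sums from generic analytic networks, using subanalytic geometry and a larger latent dimension.

The simplest complete earlier proof that we know combines [2] with the argument of [4], [5]. It has three steps: i) the Newton–Girard identities show that power sums separate multisets; ii) compactness makes the induced function on the attainable sums continuous; and iii) Tietze's theorem extends that function. We use this proof as our baseline.

Several of our ingredients have precedents. The closest encoder is that of Keren Taraday, David, and Baskin [7], who avoid power sums by evaluating $P$ at fixed nodes and pooling with pointwise products. We choose nodes at which every factor is positive and take logarithms. The bound $\min_m|x_m-t|\le|P(t)|^{1/M}$ is classical and underlies Ostrowski's perturbation estimates for roots [8]. Extending a function by a penalized infimum goes back at least to McShane [9], and removing roots one at a time is the usual deflation. The virtual roots of [10] extend the real roots continuously to all monic real polynomials by a different construction. The block layout for several groups is taken from [1]. Our contribution is the explicit decoder of Lemma 1 and Theorem 2 and the resulting proof, which we have not seen elsewhere.

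## III. Problem Statement

Fix group sizes $M_1,\dots,M_K\ge1$ and let $N=M_1+\dots+M_K$. (In [1] this total is written $M_K$.) We write $\mathbf x\in[0,1]^N$ as $[\mathbf x^{(1)};\dots;\mathbf x^{(K)}]$, where $\mathbf x^{(k)}=[x^{(k)}_1;\dots;x^{(k)}_{M_k}]$.

**Definition 1** ($K$-group permutation invariance [1]). A function $h$ on $[0,1]^N$ is *$K$-group permutation-invariant* if reordering the entries within each $\mathbf x^{(k)}$ never changes $h(\mathbf x)$.

Given a continuous real-valued $h$ with this property, we seek continuous maps $\boldsymbol\phi_k:\mathbb R\to\mathbb R^{N+K}$ and $\rho:\mathbb R^{N+K}\to\mathbb R$ such that

$$
h(\mathbf x)=\rho\left(\sum_{k=1}^K\sum_{m=1}^{M_k}\boldsymbol\phi_k\big(x^{(k)}_m\big)\right)\qquad\text{for all }\mathbf x\in[0,1]^N. \tag{1}
$$

## IV. Explicit Decoding of Deep Sets

We first recover one group from the sum of its encodings, and then treat $K$ groups. The only algebraic fact we use is that two polynomials of degree at most $M$ that agree at $M+1$ points are equal.

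### A. Homogeneous Case

Fix $M\ge1$ and define the continuous encoder $\boldsymbol\psi:\mathbb R\to\mathbb R^{M+1}$ by

$$
\psi_j(x)=\log(j+|x|),\qquad j=1,\dots,M+1.
$$

For any $\mathbf z\in\mathbb R^{M+1}$, let $P_{\mathbf z}$ be the polynomial of degree at most $M$ with $P_{\mathbf z}(-j)=e^{z_j}$ for all $j$. Explicitly,

$$
P_{\mathbf z}(t)=\sum_{j=1}^{M+1}e^{z_j}\ell_j(t),\qquad \ell_j(t)=\prod_{\substack{1\le i\le M+1\\ i\ne j}}\frac{t+i}{i-j}.
$$

**Lemma 1.** *The function $\mu:\mathbb R^{M+1}\to[0,1]$ given by*

$$
\mu(\mathbf z)=\min\left\{1,\ \inf_{0\le t\le1}\left(t+|P_{\mathbf z}(t)|^{1/M}\right)\right\} \tag{2}
$$

*is continuous. If $1\le n\le M$ and $x_1,\dots,x_n\in[0,1]$, then*

$$
\mu\big(\boldsymbol\psi(x_1)+\dots+\boldsymbol\psi(x_n)\big)=\min_m x_m .
$$

*Proof.* Let $C$ bound every $|\ell_j|$ on $[0,1]$. The $M$th root is subadditive, so $\big||u|^{1/M}-|v|^{1/M}\big|\le|u-v|^{1/M}$ for real $u,v$. Hence

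$$
|\mu(\mathbf z)-\mu(\mathbf w)|\le\sup_{0\le t\le 1}|P_{\mathbf z}(t)-P_{\mathbf w}(t)|^{1/M}\le\Big(C\sum_j|e^{z_j}-e^{w_j}|\Big)^{1/M},
$$

and $\mu$ is continuous.

Now let $\mathbf z=\sum_m\boldsymbol\psi(x_m)$ and $a=\min_m x_m$. Then $e^{z_j}=\prod_m(x_m+j)$, so

$$
P_{\mathbf z}(t)=\prod_{m=1}^n(x_m-t),
$$

because both sides have degree at most $M$ and agree at $t=-1,\dots,-(M+1)$. For $0\le t<a$ we get $P_{\mathbf z}(t)\ge(a-t)^n\ge(a-t)^M$, and therefore

$$
t+|P_{\mathbf z}(t)|^{1/M}\ge a.
$$

For $t\ge a$ this inequality is trivial, and at $t=a$ it is an equality. Thus $\mu(\mathbf z)=a$. ∎

Write $\operatorname{sort}(\mathbf x)$ for the nondecreasing rearrangement of $\mathbf x$.

**Theorem 2.** *There is a continuous map $\mathbf D:\mathbb R^{M+1}\to[0,1]^M$ such that*

$$
\mathbf D\left(\sum_{m=1}^M\boldsymbol\psi(x_m)\right)=\operatorname{sort}(\mathbf x)\qquad\text{for all }\mathbf x\in[0,1]^M.
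$$

*Proof.* Set $\mathbf T(\mathbf z)=\mathbf z-\boldsymbol\psi(\mu(\mathbf z))$ and, with powers denoting iteration,

$$
\mathbf D(\mathbf z)=\big[\mu(\mathbf z);\ \mu(\mathbf T(\mathbf z));\ \dots;\ \mu(\mathbf T^{M-1}(\mathbf z))\big]. \tag{3}
$$

These maps are continuous because $\mu$ and $\boldsymbol\psi$ are. By Lemma 1, on a sum of $n$ encodings with $1\le n\le M$, the map $\mu$ returns the smallest input and $\mathbf T$ removes one copy of its encoding. So (3) lists the inputs in nondecreasing order, with multiplicity. ∎

**Example 1** (leaving the attainable sums). Let $M=2$ and $z_j=\log\big((j+\tfrac12)^2+\varepsilon\big)$ with $|\varepsilon|\le\tfrac14$, so that $P_{\mathbf z}(t)=(t-\tfrac12)^2+\varepsilon$. For $\varepsilon\le0$, the vector $\mathbf z$ encodes the two inputs $\tfrac12\pm\sqrt{-\varepsilon}$, and $\mu(\mathbf z)=\tfrac12-\sqrt{-\varepsilon}$. For $\varepsilon>0$, the polynomial has no real roots and $\mathbf z$ encodes no inputs. The infimum in (2) is then attained at $t=0$, and $\mu(\mathbf z)=\sqrt{1/4+\varepsilon}$. The two expressions meet at $\varepsilon=0$.

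### B. Heterogeneous $K$-Group Case

**Theorem 3** (Shi et al. [1, Theorem 4]). *A function $h:[0,1]^N\to\mathbb R$ is continuous and $K$-group permutation-invariant if and only if (1) holds for some continuous $\rho:\mathbb R^{N+K}\to\mathbb R$ and $\boldsymbol\phi_1,\dots,\boldsymbol\phi_K:\mathbb R\to\mathbb R^{N+K}$.*

*Proof.* The right-hand side of (1) is continuous, and reordering a group only reorders terms of the sum. This proves the "if" direction.

Conversely, let $\boldsymbol\psi^{(k)}$ and $\mathbf D^{(k)}$ be the maps of Section IV-A for $M=M_k$. Split $\mathbf z\in\mathbb R^{N+K}$ into blocks $\mathbf z^{(k)}\in\mathbb R^{M_k+1}$. Let $\boldsymbol\phi_k(x)$ equal $\boldsymbol\psi^{(k)}(x)$ in block $k$ and zero elsewhere, and set

$$
\rho(\mathbf z)=h\big([\mathbf D^{(1)}(\mathbf z^{(1)});\dots;\mathbf D^{(K)}(\mathbf z^{(K)})]\big). \tag{4}
$$

Each $\mathbf D^{(k)}$ is continuous with values in $[0,1]^{M_k}$, so $\rho$ is defined and continuous on all of $\mathbb R^{N+K}$. Block $k$ of the sum in (1) is $\sum_m\boldsymbol\psi^{(k)}(x^{(k)}_m)$. By Theorem 2, the right-hand side of (1) is therefore

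$$
h\big([\operatorname{sort}(\mathbf x^{(1)});\dots;\operatorname{sort}(\mathbf x^{(K)})]\big),
$$

which equals $h(\mathbf x)$ by invariance. ∎

Compared with the baseline of Section II, this proof has the following properties.

- **No symmetric function theory.** The identity $e^{z_j}=\prod_m(x_m+j)$ leads directly from the sum to the polynomial. Power sums and the Newton–Girard identities do not appear.

- **No inverse or quotient maps.** Continuity is the one-line estimate in Lemma 1. We use neither the continuity of roots nor the theorem on continuous bijections from compact spaces.

- **No extension step.** Formulas (2)–(4) are defined on the whole latent space from the start. The proof of continuity does not distinguish attainable sums from other points.

- **Arbitrary outputs.** The maps $\boldsymbol\phi_k$ and $\mathbf D^{(k)}$ do not depend on $h$, which enters only through the composition (4). The proof therefore applies unchanged when $h$ and $\rho$ take values in any topological space, such as a space of forces and torques.

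## V. Conclusion

We proved the representation theorem for heterogeneous deep sets as stated in [1]: the representation is exact, the latent dimension is $N+K$, and the inner and outer functions are continuous on their full Euclidean domains. The theorem leaves the encoder free, and we choose shifted logarithms in place of powers. Interpolation and one elementary inequality then give a continuous formula for the smallest input, and repeated subtraction recovers the rest.

## References

[1] G. Shi, W. Hönig, X. Shi, Y. Yue, and S.-J. Chung, "Neural-Swarm2: Planning and control of heterogeneous multirotor swarms using learned interactions," *IEEE Transactions on Robotics*, 2022. arXiv:2012.05457.

[2] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola, "Deep sets," in *Advances in Neural Information Processing Systems*, 2017. arXiv:1703.06114.

[3] E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, and I. Posner, "Universal approximation of functions on sets," *Journal of Machine Learning Research*, vol. 23, 2022. arXiv:2107.01959.

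[4] C. Chen, Z. Chen, and J. Lu, "Representation theorem for multivariable totally symmetric functions," arXiv:2211.15958, 2022.

[5] N. Dym and S. J. Gortler, "Low dimensional invariant embeddings for universal geometric learning," arXiv:2205.02956, 2022.

[6] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," in *Advances in Neural Information Processing Systems*, 2023. arXiv:2306.06529.

[7] M. Keren Taraday, A. David, and C. Baskin, "Sequential signal mixing aggregation for message passing graph neural networks," arXiv:2409.19414, 2024.

[8] A. M. Ostrowski, *Solution of Equations and Systems of Equations*. Academic Press, 1960.

[9] E. J. McShane, "Extension of range of functions," *Bulletin of the American Mathematical Society*, vol. 40, pp. 837–842, 1934.

[10] L. Gonzalez-Vega, H. Lombardi, and L. Mahé, "Virtual roots of real polynomials," *Journal of Pure and Applied Algebra*, vol. 124, pp. 147–166, 1998. arXiv:1712.01952.
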